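# Agnostic Learning in Polynomial Time Is Equivalent to Analyticity of the Transfer Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the continuous transfer functions $\phi$ for which norm-bounded predictors $\mathbf x\mapsto\phi(\langle\mathbf w,\mathbf x\rangle)$ can be agnostically learned in polynomial time under every distribution. They are exactly the real analytic functions. If $\phi$ is analytic, a new algorithm learns in polynomial time from $O(\log(1/\delta)/\epsilon^2)$ examples, which is the optimal statistical rate. It achieves the same for networks of any fixed depth and unlimited width. If $\phi$ fails to be analytic at a single point, then for some norm bound even one neuron has no polynomial-time learner, proper or improper. This converse is unconditional for statistical query algorithms, and holds for all algorithms if continuous LWE is exponentially hard. In quantitative form, it shows that the exponent in the $\epsilon^{-O(1/\sigma)}$ running time of Shalev-Shwartz, Shamir and Sridharan for a sigmoid of width $\sigma$ is optimal up to a constant factor. Likewise, quasi-polynomial time corresponds to Gevrey regularity, and subexponential time to infinite differentiability.

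## 1 Introduction

Many predictors used in machine learning apply a transfer function $\phi$ to an inner product. The step function gives halfspaces, the sigmoid gives the logistic model, and layers of such units give neural networks. Statistically, the choice of $\phi$ matters little: for Lipschitz $\phi$ and bounded norms, $O(1/\epsilon^2)$ examples suffice in any dimension [2]. This paper asks how the choice affects the *computational* cost of learning.

We work in the agnostic model. An arbitrary distribution $\mathcal D$ produces pairs $(\mathbf x,y)$, with $\mathbf x$ in the unit ball $\mathcal X\subset\mathbb R^n$ and $y\in\{0,1\}$. A predictor $h:\mathcal X\to[0,1]$ has error
$$\mathrm{err}(h)=\mathbb E\,|h(\mathbf x)-y|=\tfrac12-\tfrac12\,\mathbb E\,[(2h(\mathbf x)-1)(2y-1)].\tag{1}$$
To learn a class $H$ is to return a predictor, not necessarily in $H$, whose error is at most $\inf_{h\in H}\mathrm{err}(h)+\epsilon$.

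Shalev-Shwartz, Shamir and Sridharan [13] showed that a kernel method learns the sigmoid $1/(1+e^{-\langle\mathbf w,\mathbf x\rangle/\sigma})$, with $\|\mathbf w\|\le1$, using $(1/(\sigma\epsilon))^{O(1/\sigma)}$ time and examples. Their analysis rests on the location of the sigmoid's complex poles. They asked what complexity improper learning can achieve, and what happens for other transfer functions. The journal version [14] rules out polynomial dependence on $1/\sigma$ under a cryptographic assumption, without determining the exponent of $1/\epsilon$.

The kernel method also needs many examples. The alternative recorded in [15], an adaptation of [3], uses $O(1/(\sigma\epsilon)^2)$ examples but takes time $\exp(\tilde O(1/(\sigma\epsilon)^2))$.

Later work treated particular transfer functions. Zhang, Lee and Jordan [21] iterated the kernel to learn deep networks whose activations, such as erf, have an everywhere convergent Taylor series. Goel, Kanade, Klivans and Thaler [9] learned the ReLU in time $2^{O(1/\epsilon)}\mathrm{poly}(n)$ and gave evidence against polynomial time. Continuous LWE [5] has been used to prove hardness for cosines [18], halfspaces [8, 19] and ReLUs [8]. For standard Gaussian inputs, statistical query complexity is governed by $L_1$ approximation degree [7]. Those inputs have norm about $\sqrt n$, so that theory does not locate the boundary of polynomial time on the unit ball.

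We locate this boundary exactly, and show that on its tractable side efficiency costs nothing in the statistical rate. The proof has four ingredients.

- We replace the kernel's $\ell_2$ constraint by an $\ell_p$ constraint on random features, with $p$ slightly above $1$. Random features [12] and their $L^p$ spaces [1, 6] are known. The new point is that, for suitable features, the union of these spaces over $p>1$ is closed under analytic transfer functions.

- Closure is proved by estimating a Chebyshev polynomial of a coin's bias from a few tosses. This is in the spirit of Nacu and Peres [11], who characterized analytic functions by fast coin simulation. We need a uniform bound on the estimator, and prove one directly.

- For the converse, we observe that the correlation between a neuron and continuous LWE labels is a Fourier coefficient of $\phi$ through a Gaussian window. In the regime where continuous LWE is believed to be exponentially hard, the window has width $n^{-1/2}$ and the frequency is $\Theta(n)$.

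- This is exactly the scaling of the Fourier–Bros–Iagolnitzer (FBI) transform, whose exponential decay is a classical criterion for analyticity [16]. An efficient learner forces that decay. We prove the version of the criterion that we need.

### 1.1 Main Results

For $\phi:\mathbb R\to[0,1]$ and $W>0$, define
$$H^1_{\phi,W}=\{\mathbf x\mapsto\phi(\langle\mathbf w,\mathbf x\rangle):\|\mathbf w\|\le W\},$$
$$H^{d+1}_{\phi,W}=\Big\{\mathbf x\mapsto\phi\Big(\sum_jw_jf_j(\mathbf x)\Big):f_j\in H^d_{\phi,W},\ \sum_j|w_j|\le W\Big\}.$$
Thus $H^1_{\phi,W}$ is a single neuron, and $H^d_{\phi,W}$ consists of depth-$d$ networks of any width.

A learner must succeed with probability $2/3$, or $1-\delta$ when $\delta<1/2$ is specified. Its running time includes one evaluation of its predictor. Real arithmetic and Gaussian sampling have unit cost. A *statistical query* (SQ) learner [10] sees $\mathcal D$ only through expectations of $[-1,1]$-valued functions, each given up to a tolerance $\tau$.

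Our lower bounds for unrestricted learners use the following assumption.

**Hypothesis 1** *Let $\mathbf s\in\mathbb R^n$ be a hidden, uniformly random unit vector. Consider independent samples $(\mathbf g,\Theta)$, where*
$$\mathbf g\sim N(0,I_n),\qquad\Theta=\sqrt{8\pi n}\,\langle\mathbf s,\mathbf g\rangle+E\pmod{2\pi},\qquad E\sim N(0,1).$$
*There is a constant $c\in(0,1]$ such that any algorithm running in time $e^{cn}$ distinguishes these from samples with $\Theta$ uniform and independent of $\mathbf g$ with advantage less than $1/2$, for all but finitely many $n$.*

This is continuous LWE with parameters $\gamma=2\sqrt n$ and $\beta=1/\sqrt{2\pi}$. Worst-case lattice problems with polynomial approximation factors reduce to it by a quantum polynomial-time reduction [5].

Our main theorem is a classification.

**Theorem 1** *Let $\phi:\mathbb R\to[0,1]$ be continuous. Under Hypothesis 1, the following are equivalent.*

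*(a) $\phi$ is real analytic.*

*(b) For every $W$, the class $H^1_{\phi,W}$ is agnostically learnable in time $\mathrm{poly}(n/\epsilon)$.*

*(c) For every $W$ and $d$, the class $H^d_{\phi,W}$ is agnostically learnable from $O(\log(1/\delta)/\epsilon^2)$ examples in expected time $n\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

*The implications (a)$\Rightarrow$(c)$\Rightarrow$(b) are unconditional. So is (b)$\Rightarrow$(a) for SQ learners with inverse-polynomial tolerance.*

The constants and exponents depend on $\phi$, $W$ and $d$, but not on $n$ or the widths. The rate in (c) cannot be improved for any class with two distinct members, since learning such a class includes testing the bias of a coin.

The range $[0,1]$ is only a normalization. The upper bound is proved for every real analytic $\phi$ and every convex Lipschitz loss. The lower bound concerns only the restriction of $\phi$ to $[-W,W]$, which can be rescaled together with the labels. So the sigmoid, tanh, softplus and SiLU are tractable. The ReLU is not, and neither is any $C^\infty$ step that is exactly flat somewhere.

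The converse is quantitative: a faster learner forces the singularities of $\phi$ farther from the real line.

**Theorem 2** *Let $\phi:\mathbb R\to[0,1]$ be continuous, let $W>0$, and let $1\le a\le A$. In each of the following cases, the restriction of $\phi$ to $(-W/5,W/5)$ extends holomorphically to the rectangle $|\mathrm{Re}\,z|<W/5$, $|\mathrm{Im}\,z|<R$.*

*(i) Hypothesis 1 holds, and $H^1_{\phi,W}$ is learnable in time $O((n/\epsilon)^A)$. Here $R=cW/(2400A)$.*

*(ii) $H^1_{\phi,W}$ is learnable with $O((n/\epsilon)^A)$ statistical queries of tolerance $\Omega((\epsilon/n)^a)$. Here $R=W/(850\sqrt{aA})$.*

For the sigmoid class of [13], the upper and lower exponents match up to absolute constants.

**Corollary 1** *Let $\phi(t)=1/(1+e^{-t})$, let $W=1/\sigma\ge1$, and let $\epsilon\le1/2$.*

*(i) $H^1_{\phi,W}$ is learnable from $\mathrm{poly}(1/\sigma)\log(1/\delta)/\epsilon^2$ examples in expected time $n\,(1/(\sigma\epsilon))^{O(1/\sigma^2)}\,\mathrm{polylog}(1/\delta)$.*

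*(ii) Under Hypothesis 1, time $O((n/\epsilon)^A)$ requires $A=\Omega(1/\sigma)$, however many examples are used.*

*(iii) An SQ learner making $O((n/\epsilon)^A)$ queries of tolerance $\Omega(\epsilon)$ requires $A=\Omega(1/\sigma^2)$.*

Part (ii) matches the algorithm of [13]. Part (iii) matches ours, which can be run with tolerance $\Omega(\epsilon)$.

The correspondence between running time and regularity continues beyond polynomial time. A smooth function is *Gevrey of order $s\ge1$* if on each compact interval $|\phi^{(j)}|\le C^{j+1}(j!)^s$ for some $C$ and all $j$.

**Theorem 3** *Let $\phi:\mathbb R\to[0,1]$ be continuous, and assume Hypothesis 1. Then $H^1_{\phi,W}$ is learnable for every $W$*

*(i) in time $\mathrm{poly}(n)\exp(O(\log^s(1/\epsilon)))$ if and only if $\phi$ is Gevrey of order $s$;*

*(ii) in time $\mathrm{poly}(n)\exp(\epsilon^{-o(1)})$ if and only if $\phi$ is $C^\infty$.*

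*In both cases the kernel algorithm of [13] attains the bound.*

## 2 The Algorithm

The algorithm draws random threshold circuits and fits a linear combination of them. The circuits depend neither on the data nor on $\phi$. They take values in $\{\pm1\}$, and their distributions $\mathcal P_d$ are defined recursively.

To sample from $\mathcal P_0$, draw $(\mathbf g,g_0)\sim N(0,I_{n+1})$ and let
$$h(\mathbf x)=\mathrm{sgn}\Big(\langle\mathbf g,\mathbf x\rangle+g_0\sqrt{1-\|\mathbf x\|^2}\Big).$$

To sample from $\mathcal P_{d+1}$, first draw a fan-in $r\ge1$ with probability $2^{-r}$. Then independently draw circuits $h_1,\dots,h_r\sim\mathcal P_d$, uniform signs $\xi_1,\dots,\xi_r$, and a uniform threshold $\theta\in\{0,\dots,r\}$. Let $h(\mathbf x)=1$ if at least $\theta$ of the values $\xi_ih_i(\mathbf x)$ equal $1$, and $h(\mathbf x)=-1$ otherwise.

A circuit from $\mathcal P_d$ contains $2^d$ halfspaces in expectation. For $q\ge2$ and $p=q/(q-1)$, let
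$$F_d(q,B)=\big\{\mathbf x\mapsto\mathbb E_{h\sim\mathcal P_d}[\alpha(h)\,h(\mathbf x)]\ :\ \|\alpha\|_p\le B\big\}.$$
Here $\alpha(h)$ may depend on all the random choices that define $h$, and $\|\alpha\|_p=(\mathbb E|\alpha|^p)^{1/p}$.

Let $\ell(\cdot,y)$ be a convex, $1$-Lipschitz loss. For Theorem 1 we take $\ell(t,y)=|t-y|$ and clip the output to $[0,1]$, which cannot increase the error.

**Algorithm 1** $\ell_p$ regression on random threshold circuits

> INPUT: examples $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$; parameters $d,q,B,N,\epsilon$
>
> Draw $h_1,\dots,h_N$ independently from $\mathcal P_d$.
>
> For $\boldsymbol\alpha\in\mathbb R^N$, write $f_{\boldsymbol\alpha}=\frac1N\sum_i\alpha_ih_i$.
>
> Minimize $\frac1m\sum_j\ell(f_{\boldsymbol\alpha}(\mathbf x_j),y_j)$ to within $\epsilon$, subject to $\frac1N\sum_i|\alpha_i|^p\le(2B)^p$.
>
> OUTPUT: $f_{\boldsymbol\alpha}$

The parameter $q$ appears in the exponent of the running time, but only as a factor in the number of examples.

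**Theorem 4** *Let $0<\epsilon\le B$. For suitable*
$$m=O\Big(\frac{B^2(q+\log(1/\delta))}{\epsilon^2}\Big),\qquad N=O\big((B/\epsilon)^{2q}\log(1/\delta)\big),$$
*Algorithm 1 runs in expected time $2^dn\cdot\mathrm{poly}(N,m)$. With probability at least $1-\delta$, its output satisfies*
$$\mathbb E\,\ell(f_{\boldsymbol\alpha}(\mathbf x),y)\le\inf_{f\in F_d(q,B)}\mathbb E\,\ell(f(\mathbf x),y)+6\epsilon.$$

The algorithm also has an SQ version. Run projected subgradient descent on the population loss, querying $\mathbb E[\ell'(f_{\boldsymbol\alpha}(\mathbf x),y)h_i(\mathbf x)]$ for each $i$. Feasible vectors satisfy $\frac1N\sum_i|\alpha_i|\le2B$, so tolerance $\tau$ adds at most $4B\tau$ to the usual error bound. Hence $\mathrm{poly}(N)$ queries of tolerance $\epsilon/B$ suffice. Appendix A explains how to use the algorithm with kernels.

## 3 Proofs

The proofs of Theorems 3 and 4 appear in Appendices B and C.

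### 3.1 Proof of Theorem 1

We begin with the coin estimator. Let $T_k$ denote the $k$th Chebyshev polynomial.

**Lemma 1** *Let $r\ge\max(k,1)$. There is a function $U:\{0,\dots,r\}\to\mathbb R$ with $|U|\le(2r+1)e^{k^2/r}$ such that, for every $z\in[-1,1]$,*
$$\mathbb E\,U(S)=T_k(z)\qquad\text{when }S\sim\mathrm{Bin}\big(r,\tfrac{1+z}2\big).$$

**Proof** Write $z=\cos2\gamma$, so that $(1+z)/2=\cos^2\gamma$. Then
$$T_k(z)=\mathrm{Re}\big[(\cos\gamma+i\sin\gamma)^{r+k}(\cos\gamma-i\sin\gamma)^{r-k}\big]=\sum_{j=0}^r(-1)^je_{2j}(\boldsymbol\xi)\,\sin^{2j}\gamma\,\cos^{2(r-j)}\gamma.$$
Here $e_{2j}$ is the elementary symmetric polynomial, and $\boldsymbol\xi\in\{\pm1\}^{2r}$ has exactly $r+k$ positive entries. So $U(r-j)=(-1)^je_{2j}(\boldsymbol\xi)/\binom rj$ has the required expectation.

For a uniformly random sign vector, $e_{2j}$ has second moment $\binom{2r}{2j}$. Such a vector has exactly $r+k$ positive entries with probability
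$$4^{-r}\binom{2r}{r+k}\ge\frac{\exp\big(-2r\,\mathrm{KL}(\frac{r+k}{2r}\,\|\,\frac12)\big)}{2r+1}\ge\frac{e^{-2k^2/r}}{2r+1}.$$
Since $e_{2j}$ is symmetric, it follows that $e_{2j}(\boldsymbol\xi)^2\le(2r+1)e^{2k^2/r}\binom{2r}{2j}$. Vandermonde's identity and the log-concavity of binomial coefficients give $\binom{2r}{2j}\le(r+1)\binom rj^2$. Thus $U^2\le(r+1)(2r+1)e^{2k^2/r}$. ■

The next lemma is the core of the upper bound.

**Lemma 2** *Suppose that $\phi(Bz)=\sum_{k\ge0}c_kT_k(z)$ on $[-1,1]$, where $|c_k|\le Me^{-\rho k}$ and $0<\rho\le1$. Then, for an absolute constant $C$,*
$$f\in F_d(q,B)\quad\Longrightarrow\quad\phi\circ f\in F_{d+1}\big(18q/\rho^2,\ CM/\rho^5\big).$$

**Proof** Let $f=\mathbb E[\alpha h]$ with $\|\alpha\|_p\le B$. In particular $|f|\le\mathbb E|\alpha|\le B$. Put $q'=18q/\rho^2$ and $p'=q'/(q'-1)$.

*A coin with mean $f/B$.* Let $\xi$ be an independent uniform sign, and define
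$$D(\xi,h)=1-\frac{\mathbb E|\alpha|}B+\frac{2\max(\xi\alpha(h),0)}B.$$
Averaging over $\xi$ first, we find
$$D\ge0,\qquad\mathbb E\,D=1,\qquad\mathbb E[D\,\xi h(\mathbf x)]=f(\mathbf x)/B.$$
So under the density $D$, the value $\xi h(\mathbf x)$ is a $\pm1$ coin with mean $f(\mathbf x)/B$, for every $\mathbf x$. Also $\|D\|_1=1$ and $\|D\|_p\le3$, so interpolation of $L^p$ norms gives $\|D\|_{p'}\le3^{q/q'}$.

*One Chebyshev polynomial.* Fix $k$, and let $r_k=\lceil3(k+1)/\rho\rceil\le4(k+1)/\rho$. Lemma 1 with $r=r_k$ gives an estimator with $|U|\le(2r_k+1)e^{\rho k/3}$. Set
$$b_0=\frac{U(0)+U(r_k)}2,\qquad b_\theta=\frac{U(\theta)-U(\theta-1)}2\quad(1\le\theta\le r_k).$$
Then $|b_\theta|\le\max|U|$, and $U(S)=\sum_\theta b_\theta\,(2\cdot\mathbf 1(S\ge\theta)-1)$.

For a circuit $h\sim\mathcal P_{d+1}$ built from $r$, $(\xi_i,h_i)_{i\le r}$ and $\theta$, define
$$\alpha_k(h)=\mathbf 1(r=r_k)\;2^{r}(r+1)\,b_\theta\prod_{i=1}^rD(\xi_i,h_i).$$
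The factor $2^r(r+1)$ cancels the probability of $(r,\theta)$. The product of densities turns the inputs of the top gate into independent coins with mean $f(\mathbf x)/B$. Therefore
$$\mathbb E[\alpha_k(h)h(\mathbf x)]=T_k(f(\mathbf x)/B).$$
By independence,
$$\|\alpha_k\|_{p'}\le2^{r_k/q'}\,(r_k+1)(2r_k+1)\,e^{\rho k/3}\,3^{r_kq/q'}.$$
Since $q\ge2$ and $3\sqrt2<e^{3/2}$, we have
$$2^{r_k/q'}3^{r_kq/q'}\le e^{3r_kq/(2q')}=e^{r_k\rho^2/12}\le e^{\rho(k+1)/3}.$$

*Summation.* Combining these estimates,
$$\sum_k|c_k|\,\|\alpha_k\|_{p'}\le6e^{1/3}M\sum_kr_k^2e^{-\rho k/3}\le CM/\rho^5.$$
So $\sum_kc_k\alpha_k$ converges in $L^{p'}$. It represents $\sum_kc_kT_k(f/B)=\phi\circ f$. ■

**(a)$\Rightarrow$(c).** The argument of the sign in the definition of $\mathcal P_0$ is a standard Gaussian, and its covariance with $\langle\mathbf g,\mathbf w\rangle$ is $\langle\mathbf w,\mathbf x\rangle$. Hence
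$$\langle\mathbf w,\mathbf x\rangle=\sqrt{\pi/2}\;\mathbb E[\langle\mathbf g,\mathbf w\rangle\,h(\mathbf x)].$$
So linear functions of norm at most $W$ lie in $F_0(2,2W)$.

We use Bernstein's theorem [20, Theorem 8.1]. If a function is holomorphic and bounded by $M/2$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\rho$, then its Chebyshev coefficients satisfy $|c_k|\le Me^{-\rho k}$. Thus a real analytic $\phi$ meets the assumption of Lemma 2 for every $B$, with $M$ and $\rho$ depending only on $\phi$ and $B$.

A combination of members of $F_d(q,B)$ with total absolute weight at most $W$ lies in $F_d(q,WB)$. By induction on $d$, we get $H^d_{\phi,W}\subseteq F_d(q_d,B_d)$, where $q_d$ and $B_d$ depend only on $\phi$, $W$ and $d$. Theorem 4, applied with $\epsilon/6$, gives (c).

**(c)$\Rightarrow$(b).** Take $d=1$ and $\delta=1/10$, and stop the algorithm after ten times its expected running time.

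**(b)$\Rightarrow$(a).** By Theorem 2, $\phi$ is analytic on $(-W/5,W/5)$ for every $W$. ■

### 3.2 Proof of Theorem 2

By rescaling the argument of $\phi$, we may assume that $W=5$. Put $\psi=2\phi-1$ and define
$$J_n(b,\omega)=\mathbb E\Big[\psi\big(b+Z/\sqrt n\big)\,e^{-i\omega Z/\sqrt n}\Big],\qquad Z\sim N(0,1).$$
We first show that a fast learner forces $J_n$ to be small. We then deduce that $\psi$ is analytic.

**The hard distributions.** Draw $\mathbf G\sim N(0,I_{n+1})$. Let
$$\mathbf x=\Big(\frac{\mathbf G}{4\sqrt n},\frac1{\sqrt2}\Big)\in\mathbb R^{n+2}\quad\text{if }\|\mathbf G\|^2\le8n,$$
and let $\mathbf x=\mathbf 0$ otherwise. Then $\|\mathbf x\|\le1$. By Markov's inequality for $e^{\|\mathbf G\|^2/4}$, the second case has probability at most $2^{(n+1)/2}e^{-2n}\le e^{-n}$.

For a unit vector $\mathbf u$, a frequency $\omega$, a phase $\vartheta$ and an amplitude $\nu\in(0,1]$, generate the label so that
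$$\mathbb E[2y-1\mid\mathbf G]=\nu\cos\big(\omega\langle\mathbf u,\mathbf G\rangle/\sqrt n+\vartheta\big).\tag{2}$$
In the *null distribution*, $y$ is instead an independent fair coin.

For $|b|\le2$, the vector $\mathbf w=(4\mathbf u,\sqrt2\,b)$ has norm at most $5$. Whenever $\mathbf x\ne\mathbf 0$, it satisfies $\langle\mathbf w,\mathbf x\rangle=b+\langle\mathbf u,\mathbf G\rangle/\sqrt n$. By Equation (1), the error of this neuron is within $e^{-n}$ of $\frac12-\frac\nu2\mathrm{Re}(e^{-i\vartheta}J_n(b,\omega))$. So there is a phase $\vartheta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ such that, for every $\mathbf u$,
$$\inf_{h\in H^1_{\phi,5}}\mathrm{err}(h)\le\frac12-\frac{\nu\,|J_n(b,\omega)|}{2\sqrt2}+e^{-n}.\tag{3}$$

**Lemma 3** *Assume Hypothesis 1. Let $\epsilon=\epsilon(n)\in[e^{-cn/10},1]$ be efficiently computable. Suppose that, for large $n$, a learner for $H^1_{\phi,5}$ reaches accuracy $\epsilon$ in dimension $n+2$ within time $e^{cn/2}$. Then for all large $n$,*
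$$|J_n(b,\omega)|\le30\epsilon\qquad\text{whenever }|b|\le2,\ \ 6n\le\omega\le24n.$$

**Proof** Take a sample $(\mathbf g,\Theta)$ from Hypothesis 1, and fix $\omega\ge6n$ and $\vartheta$. Note that $\omega^2/n\ge8\pi n$. Draw $g_0\sim N(0,1)$ and set
$$\mathbf G=(\mathbf g,g_0),\qquad\Phi=\Theta+g_0\sqrt{\omega^2/n-8\pi n}+\vartheta.$$
Let $y=1$ with probability $(1+\cos\Phi)/2$. If $\Theta$ is uniform, this produces the null distribution. Otherwise it produces Equation (2), with $\nu=e^{-1/2}$ and a unit vector $\mathbf u$ determined by $\mathbf s$ and $\omega$.

Consider the following distinguisher. It tries all four phases, and all $(b,\omega)$ in a grid of spacing $\epsilon/(30n)$ over the stated range. For each choice, it runs the learner and estimates the resulting error on $\lceil n^2/\epsilon^2\rceil$ fresh examples. It accepts if some estimate is at most $1/2-\epsilon$. There are $O(n^3/\epsilon^2)$ trials, so the total time is $\mathrm{poly}(n)\,\epsilon^{-4}e^{cn/2}\le e^{cn}$ for large $n$.

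Under the null distribution, every predictor has error $1/2$. By Hoeffding's inequality, each trial accepts with probability at most $e^{-2n^2}$. So the distinguisher accepts with probability $o(1)$.

Now suppose that $|J_n|>30\epsilon$ somewhere in the range. Differentiating the Gaussian integral gives $|\partial_bJ_n|\le\sqrt n+\omega\le25n$ and $|\partial_\omega J_n|\le1$. Hence $|J_n|>29\epsilon$ at some grid point. At that point and the right phase, Equation (3) bounds the optimal error by $1/2-5\epsilon$. With probability $2/3$, the learner achieves error at most $1/2-4\epsilon$.

The distinguisher therefore has advantage $2/3-o(1)$ for every such $n$. By Hypothesis 1, there are only finitely many of them. ■

The SQ counterpart uses the near-orthogonality method of [4], which was applied to periodic labels in [17].

**Lemma 4** *Suppose that $H^1_{\phi,5}$ is learnable to accuracy $\epsilon$ in dimension $n+2$ with $Q$ queries of tolerance $\tau\le\epsilon$, where $Q+1\le\tau^2e^{n/8}/4$. Then*
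$$|J_n(b,\omega)|\le5(\epsilon+e^{-n})\qquad\text{whenever }|b|\le2,\ \ \omega^2\ge2n\log(2/\tau^2).$$

**Proof** Let $\mathcal U$ be a maximal set of unit vectors in $\mathbb R^{n+1}$ with pairwise inner products at most $1/2$. The cap $\{\mathbf v:\langle\mathbf u,\mathbf v\rangle\ge1/2\}$ covers at most an $e^{-n/8}$ fraction of the sphere, so $|\mathcal U|\ge e^{n/8}$.

Put $e_{\mathbf u}(\mathbf G)=\exp(i\omega\langle\mathbf u,\mathbf G\rangle/\sqrt n)$. These are unit vectors in $L^2$ of the Gaussian measure. For distinct $\mathbf u,\mathbf u'\in\mathcal U$,
$$\langle e_{\mathbf u},e_{\mathbf u'}\rangle=\exp\big(-\omega^2\|\mathbf u-\mathbf u'\|^2/(2n)\big)\le\tau^2/2.$$

Use Equation (2) with $\nu=1$ and the phase from Equation (3). Every query can be written as $\chi_0(\mathbf x)+(2y-1)\chi_1(\mathbf x)$ with $|\chi_1|\le1$. Its expectation under $\mathbf u$ differs from its null expectation by at most $|\langle\chi_1,e_{\mathbf u}\rangle|$.

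Say that the query *detects* $\mathbf u$ if $|\langle\chi_1,e_{\mathbf u}\rangle|>\tau$. If it detects $K$ vectors, then the Gram matrix of the corresponding functions has norm at most $1+K\tau^2/2$. Hence $K\tau^2\le1+K\tau^2/2$, which gives $K\le2/\tau^2$.

Run the learner with the null expectations as answers, and regard $(2y-1)(2h(\mathbf x)-1)$, for its output $h$, as one more query. At most $2(Q+1)/\tau^2\le|\mathcal U|/2$ vectors are detected. So some $\mathbf u$ goes undetected with probability at least $1/2$ over the learner's coins.

For this $\mathbf u$, use the oracle that returns the null expectation whenever it is valid, and the true expectation otherwise. With probability at least $1/2$, the output has error at least $1/2-\tau/2$. The learner succeeds with probability $2/3$, so the two events intersect. Equation (3) now gives
$$|J_n(b,\omega)|\le2\sqrt2\,(\epsilon+\tau/2+e^{-n})\le5(\epsilon+e^{-n}).\qquad■$$

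It remains to reconstruct $\psi$ from these coefficients.

**Lemma 5** *Let $\psi:\mathbb R\to[-1,1]$ be measurable, let $\Lambda>0$, and put*
$$\beta_n=\sup\{|J_n(b,\omega)|:|b|\le2,\ \Lambda n\le\omega\le4\Lambda n\}.$$
*There are entire functions $f_1,f_2,\dots$ whose sum converges to $\psi$ in the sense of distributions on $\mathbb R$, and which satisfy*
$$|f_n(t+iv)|\le Cn\big(\beta_n+e^{-\Lambda^2n/4}+e^{-n/8}\big)\,e^{4\Lambda n|v|}\tag{4}$$
*for $|t|\le1$ and $|v|\le\Lambda/12$. The constant $C$ depends only on $\Lambda$.*

**Proof** Write $\hat g(\omega)=\int g(t)e^{-i\omega t}\,dt$. Define the entire functions
$$k_n(z)=e^{-nz^2/2}\,\frac{\sin(2\Lambda nz)}{\pi z}.$$
They satisfy
$$\hat k_n(\omega)=\Pr\big[|\omega-\sqrt nZ|\le2\Lambda n\big],\qquad|k_n(t+iv)|\le\Lambda n\,e^{-nt^2/2+nv^2/2+2\Lambda n|v|}.\tag{5}$$
Let $f_1=k_2*\psi$. For $n\ge2$, let $\Delta_n=k_{n+1}-k_n$ and $f_n=\Delta_n*\psi$. These functions are entire, and their partial sums are $k_{n+1}*\psi$.

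Let $g$ be smooth with compact support. Since $\hat k_n\to1$ boundedly, $k_n*g\to g$ uniformly. The Gaussian decay in Equation (5) upgrades this to convergence in $L^1$. As $k_n$ is even and $\psi$ is bounded, $k_n*\psi\to\psi$ in distributions.

Equation (4) holds for $n=1$ if $C$ is large enough, so fix $n\ge2$ and $z=t+iv$. Define the cutoff
$$\chi(s)=\int_{-2}^2\sqrt{n/(2\pi)}\;e^{-n(s-b)^2/2}\,db,$$
and split $\psi=\chi\psi+(1-\chi)\psi$.

*The part $(1-\chi)\psi$.* If $|s|\le3/2$, then $1-\chi(s)\le2e^{-n/8}$. If $|s|>3/2$, then $|t-s|\ge1/2$. Using Equation (5) and $|v|\le\Lambda/12$, we obtain
$$\big|\big(\Delta_n*((1-\chi)\psi)\big)(z)\big|\le Cn\,e^{4\Lambda n|v|}\int e^{-n(t-s)^2/2}(1-\chi(s))\,ds\le C'n\,e^{4\Lambda n|v|}e^{-n/8}.$$

*The part $\chi\psi$.* By Fubini's theorem,
$$\widehat{\chi\psi}(\omega)=\int_{-2}^2e^{-i\omega b}J_n(b,\omega)\,db.$$
Its modulus is at most $4$ everywhere. Since $\psi$ is real, the modulus is at most $4\beta_n$ when $\Lambda n\le|\omega|\le4\Lambda n$. We split the integral
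$$\big(\Delta_n*(\chi\psi)\big)(z)=\frac1{2\pi}\int\hat\Delta_n(\omega)\,\widehat{\chi\psi}(\omega)\,e^{i\omega z}\,d\omega$$
into three ranges. In the first and third we use Equation (5) and the Gaussian tail bound.

- If $|\omega|\le\Lambda n$, then $|\hat\Delta_n|\le2e^{-\Lambda^2n^2/(2n+2)}\le2e^{-\Lambda^2n/3}$. This range contributes at most $Cn\,e^{-\Lambda^2n/3}e^{\Lambda n|v|}$.

- If $\Lambda n\le|\omega|\le4\Lambda n$, then $|\hat\Delta_n|\le1$. This range contributes at most $Cn\beta_ne^{4\Lambda n|v|}$.

- If $|\omega|=3\Lambda n+\lambda$ with $\lambda\ge\Lambda n$, then $|\hat\Delta_n|\le2e^{-\lambda^2/(2n+2)}\le2e^{-\Lambda\lambda/3}$, because $2\Lambda(n+1)\le3\Lambda n$. This range contributes at most
$$Ce^{3\Lambda n|v|}\int_{\Lambda n}^\infty e^{-\Lambda\lambda/4}\,d\lambda\le C'e^{3\Lambda n|v|}e^{-\Lambda^2n/4}.$$

Adding the bounds proves Equation (4). ■

We can now prove the theorem. Suppose that $\beta_n=O(e^{-\eta n})$ for some $0<\eta\le\min(1/8,\Lambda^2/4)$. By Lemma 5, $\sum_nf_n$ converges uniformly on the rectangle
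$$|\mathrm{Re}\,z|\le1,\qquad|\mathrm{Im}\,z|\le\eta/(8\Lambda).\tag{6}$$
The limit is holomorphic in the interior. On $(-1,1)$ it equals $\psi$ as a distribution, and hence pointwise, since $\psi$ is continuous.

For (i), take $\eta=c/(10A)$, $\Lambda=6$ and $\epsilon=e^{-\eta n}$. The learner's time is $\mathrm{poly}(n)e^{cn/10}$, so Lemma 3 gives $\beta_n=O(e^{-\eta n})$. The height in Equation (6) is $c/(480A)$.

For (ii), take $\eta=1/(50A)$, $\Lambda=3\sqrt{a\eta}$, $\epsilon=e^{-\eta n}$ and $\tau=e^{-2a\eta n}$. For large $n$, the learner works with tolerance $\tau$ and $Q+1\le e^{2A\eta n}$. Therefore
$$(Q+1)/\tau^2\le e^{6A\eta n}=e^{0.12n}\le e^{n/8}/4.$$
Also, $\omega\ge\Lambda n$ implies $\omega^2\ge9a\eta n^2\ge2n\log(2/\tau^2)$ for large $n$. So Lemma 4 gives $\beta_n=O(e^{-\eta n})$. The height in Equation (6) is $1/(24\sqrt{50aA})\ge1/(170\sqrt{aA})$.

Undoing the rescaling multiplies all lengths by $W/5$. ■

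### 3.3 Proof of Corollary 1

If $|\mathrm{Im}\,z|\le\pi/2$, then $\mathrm{Re}\,e^{-z}\ge0$. So the sigmoid is holomorphic and bounded by $1$ in that strip. By Bernstein's theorem, Lemma 2 applies with $B=2W$, $M=2$ and $\rho=1/(2W)$. Hence
$$H^1_{\phi,W}\subseteq F_1\big(144W^2,\ O(W^5)\big),$$
and Theorem 4 gives (i).

The sigmoid has a pole at $i\pi$. By the identity theorem, the height in Theorem 2 must satisfy $R\le\pi$. The first case of that theorem gives (ii). The second case, with $a=1$, gives (iii). ■

## 4 Discussion

The use of complex analysis in [13] turns out to reflect the problem itself: an efficient learner exists only if the transfer function extends into the complex plane. The distance to the nearest singularity limits the exponent of the running time. Moreover, a transfer function that is tractable for one neuron at every norm bound is tractable at every fixed depth, and at the optimal statistical rate.

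Several questions remain. Our exponents grow quickly with the depth, and we do not know how much of that growth is necessary. Hypothesis 1 asks for exponential hardness, and it would be interesting to derive the classification from a weaker assumption.

Our lower bounds fix $\phi$ and $W$ and let $\epsilon$ tend to zero. They do not settle the complexity of margin learning when the accuracy is fixed and the margin tends to zero. Nor do they determine the exact power of $1/\epsilon$ in the exponent for functions of finite smoothness, such as the ReLU.

## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

[3] S. Ben-David and H. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

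[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[5] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

[6] M. Celentano, T. Misiakiewicz, and A. Montanari. Minimum complexity interpolation in random features models. Preprint, 2021.

[7] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

[8] I. Diakonikolas, D. M. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*, 2023.

[9] S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

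[11] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[12] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *NIPS*, 2008.

[13] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Agnostically learning halfspaces with margin errors. Technical Report TTIC-TR-2009-4, 2009.

[14] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

[15] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *AISTATS*, 2012.

[16] J. Sjöstrand. Singularités analytiques microlocales. *Astérisque*, 95, 1982.

[17] L. Song, S. Vempala, J. Wilmes, and B. Xie. On the complexity of learning neural networks. In *NIPS*, 2017.

[18] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

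[19] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

[20] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[21] Y. Zhang, J. D. Lee, and M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *ICML*, 2016.

## A Learning with Kernels

Algorithm 1 accesses an instance only through Gaussian variables of the form $\langle\mathbf g,\mathbf x\rangle+g_0\sqrt{1-\|\mathbf x\|^2}$. The covariance of such a variable at $\mathbf x$ and $\mathbf x'$ is
$$\langle\mathbf x,\mathbf x'\rangle+\sqrt{(1-\|\mathbf x\|^2)(1-\|\mathbf x'\|^2)},$$
which can be computed from inner products. So $\mathbf g$ need not be stored. Whenever a new training or test point arrives, we sample its Gaussian values conditionally on those already drawn, and remember them. This simulates the algorithm exactly, in time polynomial in $N$ and in the number of points seen.

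The analysis does not use the dimension. The upper bounds therefore hold on the unit ball of any separable reproducing kernel Hilbert space, with $n$ replaced by the cost of evaluating the kernel.

## B Proof of Theorem 3

**Sufficiency.** We use [13, Theorem 1]. In time $n\cdot\mathrm{poly}(B/\epsilon)$, the kernel algorithm competes with every predictor $P(\langle\mathbf w,\mathbf x\rangle)$ such that $\|\mathbf w\|\le1$ and $P(z)=\sum_ja_jz^j$ satisfies $\sum_j2^ja_j^2\le B$.

Suppose that $P$ has degree $k$ and $|P|\le2$ on $[-1,1]$. The Bernstein–Walsh inequality gives $|P(z)|\le2(\sqrt2+\sqrt3)^k$ on the circle $|z|=\sqrt2$. By Parseval's identity, $\sum_j2^ja_j^2\le4\cdot10^k$. So it suffices to bound the degree needed to approximate $\phi(Wz)$ within $\epsilon$ on $[-1,1]$.

The Chebyshev coefficients $c_k$ of $\phi(Wz)$ are the Fourier cosine coefficients of $\phi(W\cos\gamma)$. If $\phi$ is Gevrey of order $s$, then so is this periodic function. Integration by parts gives $|c_k|\le C^{j+1}(j!)^sk^{-j}$ for every $j$. Optimizing over $j$ yields $|c_k|\le\exp(-\Omega(k^{1/s}))$, so degree $O(\log^s(1/\epsilon))$ suffices.

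If $\phi$ is $C^\infty$, then $|c_k|=O(k^{-j})$ for every $j$, so degree $\epsilon^{-o(1)}$ suffices.

**Necessity.** Rescale to $W=5$. In case (i), take $\epsilon(n)=\exp(-\eta n^{1/s})$ with $\eta>0$ small enough. In case (ii), take $\epsilon(n)=n^{-k}$ for an arbitrary constant $k$. In both cases Lemma 3 applies for large $n$. Lemma 5 with $\Lambda=6$ then gives
$$|f_n(t+iv)|\le Cn\,\epsilon(n)\,e^{24n|v|}\qquad(|t|\le1,\ |v|\le1/2).$$

For $|t|\le1/2$ and $j\ge1$, apply Cauchy's estimate on the circle of radius $j/(2(n+j))$ about $t$. Since $j!\le j^j$, this gives
$$|f_n^{(j)}(t)|\le Cn\,\epsilon(n)\,\big(2e^{12}(n+j)\big)^j.$$

In case (i), these bounds sum over $n$ to at most $C_1^{j+1}(j!)^s$, by comparison with a Gamma integral. In case (ii), they are summable once $k\ge j+3$. So $\psi=\sum_nf_n$ has the required regularity on $(-1/2,1/2)$. Since $W$ is arbitrary, $\phi$ has that regularity on every compact interval. ■

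## C Proof of Theorem 4

Subtracting $\ell(0,y)$ from the loss changes no excess risk, so assume that $\ell(0,y)=0$. Write $L(f)=\mathbb E\,\ell(f(\mathbf x),y)$.

**Approximation.** Choose $f=\mathbb E[\alpha h]\in F_d(q,B)$ with $L(f)$ within $\epsilon$ of the infimum. Let $K=B(B/\epsilon)^{q-1}$ and $\bar\alpha=\alpha\,\mathbf 1(|\alpha|\le K)$. Since $p-1=1/(q-1)$,
$$\mathbb E|\alpha-\bar\alpha|\le B^p/K^{p-1}=\epsilon.$$
Thus $\bar f=\mathbb E[\bar\alpha h]$ is uniformly within $\epsilon$ of $f$.

Set $\alpha_i=\bar\alpha(h_i)$. The variables $|\alpha_i|^p$ have mean at most $B^p$ and are bounded by $K^p=B^p(B/\epsilon)^q$. By Hoeffding's inequality, their average is at most $2B^p$, except with probability $\exp(-2N(\epsilon/B)^{2q})$. In that event $\boldsymbol\alpha$ is feasible.

The quantity $\mathbb E_{\mathbf x}|f_{\boldsymbol\alpha}(\mathbf x)-\bar f(\mathbf x)|$ has expectation at most $K/\sqrt N$. Replacing one circuit changes it by at most $2K/N$. Since $K=\epsilon(B/\epsilon)^q$, McDiarmid's inequality and our choice of $N$ bound it by $\epsilon$, except with probability $\delta/4$.

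So, with probability at least $1-\delta/2$, some feasible predictor has loss within $3\epsilon$ of $\inf_{F_d(q,B)}L$.

**Estimation.** Condition on the circuits. Every feasible predictor is bounded by $2B$. Let $\xi_1,\dots,\xi_m$ be uniform signs. The Hölder, Jensen and Khintchine inequalities give
$$\mathbb E\sup_{\boldsymbol\alpha}\frac1m\sum_j\xi_jf_{\boldsymbol\alpha}(\mathbf x_j)\le2B\Big(\frac1N\sum_i\mathbb E\Big|\frac1m\sum_j\xi_jh_i(\mathbf x_j)\Big|^q\Big)^{1/q}\le2B\sqrt{q/m}.$$
By the contraction inequality and the standard Rademacher bound [2], with probability at least $1-\delta/2$ the empirical and true losses of all feasible predictors differ by
$$O\Big(B\sqrt{(q+\log(1/\delta))/m}\Big)\le\epsilon.$$
The output is then within $3\epsilon$ of the best feasible predictor, for a total excess loss of $6\epsilon$.

**Running time.** Evaluating the circuits on the sample takes expected time $O(2^dnNm)$. What remains is to minimize a Lipschitz convex function over an $\ell_p$ ball in $\mathbb R^N$. The ellipsoid method does this to accuracy $\epsilon$ in time $\mathrm{poly}(N,m)$. ■
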